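# On the sample size needed by the Hausdorff nearest neighbor rule for dense Poisson patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor rule based on the Hausdorff distance is known to classify Poisson processes consistently. We study how many training patterns it needs when the intensities are $N\lambda_j$ and $N\to\infty$, where the $\lambda_j$ are continuous and positive on a convex body of $\mathbb R^d$. Let $d\ge2$, take two equiprobable classes with $\lambda_1=\gamma\lambda_0$, and fix an odd $k$ and a target error in $(0,1/4)$. The necessary sample size is bounded if $\gamma>2$, is $\exp(\Theta((\log N)^{d-1}))$ if $\gamma=2$, and is $\exp(\Theta(N))$ if $1<\gamma<2$. A plug-in rule needs only one pattern per class. For samples of size $n$ with $n/k\to\infty$ and $n/k\le e^{cN}$, we also find the threshold on the line, which is $3/2$, and give a criterion for non-proportional intensities. Finally, we exhibit two classes with equal expected counts for which every additive cardinality correction of the distance is asymptotically no better than a constant classifier when $N^C\le n/k\le e^{cN}$.

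## 1. Introduction

A spike train, a map of trees and a weekly record of crime locations are all observations that consist of a finite set of points. Cholaquidis, Forzani, Llop and Moreno (2015) proposed to classify such observations by the $k$-nearest neighbor ($k$-NN) rule, with the Hausdorff distance either alone or corrected by a term that compares cardinalities. They proved consistency for Poisson processes with continuous intensities, and presented the rule as a simpler alternative to the plug-in Bayes rule. Their simulations suggest that the correction helps when the expected counts differ and can be dispensed with when they agree. Later work includes the dissimilarities built from summary functions by Pawlasová and Dvořák (2022), and the consistency theorems of Pawlak, Pabian and Rzepka (2023) for plug-in rules.

Consistency concerns a fixed model and a growing sample. In practice, patterns may be large and few: the crime data of Cholaquidis et al. have about 500 points per pattern and 84 training patterns per class. The closest work that we know on large patterns is by Higgs, Penrose and Yang (2024). They obtain Gumbel limits for the one-sided Hausdorff distance between two uniform samples in dimension $d\ge2$, and leave the two-sided distance open. To analyze a classifier we need the two-sided distance, conditionally on one of the patterns, and at probabilities as small as $e^{-cN}$.

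Our aim is to show how far the consistency theorem can be made quantitative for patterns with about $N$ points. The answer depends on a threshold. In the plane, a bounded training sample separates the intensities $N$ and $2.1N$ to any prescribed accuracy. For the intensities $N$ and $1.9N$, the rule assigns almost every pattern to the denser class whenever $n/k\to\infty$ and $n/k\le e^{cN}$. The Bayes error is exponentially small in both problems. The failure is a relative of the bias of nearest neighbors towards the less dispersed class in high dimension (Hall, Marron and Neeman, 2005) and of hubness (Radovanović, Nanopoulos and Ivanović, 2010). To our knowledge, the thresholds and sample sizes found here are new.

Section 2 fixes the notation, and Section 3 contains the main results. Section 4 gives the estimate that explains the threshold. Section 5 extends the lower bound to corrected distances, and Section 6 gives two examples. The proofs are collected in the Appendix.

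## 2. Definitions and preliminary results

### 2.1. Poisson processes

Throughout, $S\subset\mathbb R^d$ is compact and convex with non-empty interior, and $S^\infty$ is the family of its finite subsets. We write $|A|$ for Lebesgue measure and $B(\xi,r)=\{\zeta\in S:|\zeta-\xi|\le r\}$. We fix pairwise different continuous functions $\lambda_0,\dots,\lambda_M:S\to(0,\infty)$ and put $\mu_j(A)=\int_A\lambda_j$. The law of the Poisson process with intensity $N\lambda_j$ is denoted by $P_j$.

We use three standard facts about a Poisson process $X$ with finite diffuse intensity measure $m$ (Last and Penrose, 2017, Chapters 4, 18 and 20). Write $\Delta_\xi F(x)=F(x\cup\{\xi\})-F(x)$.

- *Mecke's formula:* $\mathbb E\sum_{\xi\in X}f(\xi,X\setminus\{\xi\})=\int\mathbb Ef(\xi,X)\,m(d\xi)$ for $f\ge0$.
- *Poincaré's inequality:* $\operatorname{Var}F(X)\le\int\mathbb E(\Delta_\xi F(X))^2\,m(d\xi)$ if $F(X)$ is square integrable.
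- *Harris's inequality:* two events that are preserved by adding points are non-negatively correlated.

### 2.2. Classification

Let $\mathbb P(Y=j)=p_j>0$, and let $X$ have law $P_j$ given $Y=j$. The training sample $(X_l,Y_l)$, $1\le l\le n$, consists of independent copies of $(X,Y)$. The set $S$, the $\lambda_j$ and the $p_j$ stay fixed as $N\to\infty$, while $n$ and $k$ may depend on $N$. Positive constants $c,C$ may change from line to line and do not depend on $N,n,k$.

Let $d_H$ be the Hausdorff distance, with $d_H(\emptyset,x)=\operatorname{diam}S$ for $x\ne\emptyset$, and let $B_H(x,r)$ be its closed balls. A **corrected distance** is a function
$$D(x,y)=d_H(x,y)+w(\#x,\#y),\qquad w\ge0,\quad w(m,m)=0,$$
where $w$ may depend on $N$ and $n$. Up to a constant factor, this includes every distance in Definition 2 of Cholaquidis et al. (2015).

The rule $g_{n,k}$ returns the most frequent label among the $k$ nearest training patterns, with ties broken arbitrarily. Its error is $L_{n,k}=\mathbb P(g_{n,k}(X)\ne Y)$. It uses $d_H$ unless we say otherwise. The following elementary lemma, in the spirit of Chaudhuri and Dasgupta (2014), reduces its study to probabilities of balls.

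**Lemma 1.** *Let $B$ be a ball centered at a fixed $x$, for the distance in use. Let $0\le s\le s'$ and $\tau>0$, and suppose that*
$$P_a(B)\ge e^{-s+\tau},\qquad P_j(B)\le e^{-s'-\tau}\quad(j\ne a).$$
*Then, with probability at least $1-Ce^{-\tau}$, we have $g_{n,k}(x)=a$ for all $k$ such that $s\le\log(n/k)\le s'$.*

**Remark 1.** The classification problem itself is easy. The Hellinger affinity of $P_i$ and $P_j$ is $\exp(-\frac N2\int(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2)$, so the Bayes error is at most $Ce^{-cN}$.

Moreover, the plug-in rule with a uniform kernel, a sufficiently small fixed bandwidth $\sigma$ and one training pattern per class has error tending to zero. Indeed, by the Glivenko–Cantelli theorem for balls, the estimated intensities divided by $N$ converge uniformly in probability to $\bar\lambda_j(\xi)=\mu_j(B(\xi,\sigma))/|B(\xi,\sigma)|$. Given $Y=i$, the estimated log-likelihoods, up to a common term and divided by $N$, converge to $\int(\lambda_i\log\bar\lambda_j-\bar\lambda_j)$. For small $\sigma$ the unique maximizer is $j=i$.

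## 3. Main results

### 3.1. The class chosen by the $k$-NN rule

For $r>0$ put
$$v=Nr^d,\qquad q_j(\xi)=e^{-N\mu_j(B(\xi,r))},\qquad H_{ij}=N\int_S\lambda_jq_i .$$
Thus $H_{ij}$ is the expected number of points of a class $j$ pattern that lie farther than $r$ from an independent class $i$ pattern. Define
$$J_{ij}=H_{ij}+N\int_S\theta_{ij}\lambda_iq_j,\qquad 
\theta_{ij}=\begin{cases}\lambda_j/(\lambda_i+\lambda_j),&d=1,\\ 1,&d\ge2.\end{cases}$$
In particular $J_{ii}=\kappa_dH_{ii}$, where
$$\kappa_1=3/2,\qquad\kappa_d=2\quad(d\ge2).$$

**Definition 1.** Class $i$ is **attracted** to class $a$ if $\liminf J_{ij}/J_{ia}>1$ for every $j\ne a$, as $r\to0$ and $v\to\infty$.

**Theorem 1.** *Suppose that class $i$ is attracted to class $a$. There are $c,C,N_0$ such that, for $N\ge N_0$, all $n$ and all $R\ge2$,*
$$\mathbb P\Big(g_{n,k}(X)=a\ \text{ for all }k\text{ with }R\le n/k\le e^{cN}\ \Big|\ Y=i\Big)\ge1-\frac C{\log R}.\tag{1}$$

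The bound is simultaneous in $k$, so it also covers a value chosen by cross-validation within this range.

**Theorem 2.** *Let $M=1$ and $\min\lambda_0<\min\lambda_1$. Let $\Sigma$ be the union of $\partial S$ and the set of minimizers of $\lambda_0$.*

*(a) If $\lambda_1>\kappa_d\lambda_0$ on $\Sigma$, each class is attracted to itself.*

*(b) If $\lambda_0<\lambda_1<\kappa_d\lambda_0$ on $\Sigma$, both classes are attracted to class 1.*

*Consequently there is $c>0$ such that, if $n/k\to\infty$ and $n/k\le e^{cN}$, then $L_{n,k}\to0$ in case (a) and $L_{n,k}\to p_0$ in case (b).*

### 3.2. The necessary sample size

The exponential range of the failure is optimal up to the constant in the exponent.

**Theorem 3.** *For any intensities as in Section 2.1 there is $C$ such that $n/k\ge e^{CN}$ implies $L_{n,k}=O(1/N)$. This holds for $d_H$ and for every corrected distance.*

For proportional intensities we can also treat small samples and the critical ratio.

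**Theorem 4.** *Let $d\ge2$, $M=1$, $p_0=p_1=1/2$ and $\lambda_1=\gamma\lambda_0$ with $\gamma>1$. Fix an odd $k$ and $0<\alpha<1/4$. Let $n^*(N)$ be the least $n\ge k$ with $L_{n,k}\le\alpha$. As $N\to\infty$,*
$$\begin{aligned}
n^*(N)&=O(1)&&\text{if }\gamma>2,\\
\log n^*(N)&=\Theta\big((\log N)^{d-1}\big)&&\text{if }\gamma=2,\\
\log n^*(N)&=\Theta(N)&&\text{if }1<\gamma<2.
\end{aligned}$$

In the plane, the three sample sizes are therefore bounded, polynomial and exponential.

## 4. Where does the threshold come from?

The theorems rest on an estimate for the probability of a Hausdorff ball with a random center.

**Proposition 1.** *Let $X$ have law $P_i$, and put $\Lambda_j=-\log P_j(B_H(X,r))$. The following hold for $r$ small enough and $v$ large enough.*

*(a) $\operatorname{Var}\Lambda_j\le Cv^{1-d}J_{ij}$.*

*(b) If $d\ge2$, then $cv^{1-d}H_{ji}\le J_{ij}-\mathbb E\Lambda_j\le Cv^{1-d}H_{ji}$.*

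*(c) If $d=1$, then $\mathbb E\Lambda_j=J_{ij}+o(J_{ij}+1)$ as $r\to0$ and $v\to\infty$.*

*The estimates hold uniformly if the intensity defining $P_j$ is multiplied by a factor in $[1/2,1]$.*

To interpret this, let $\lambda_1=\gamma\lambda_0$, $d\ge2$, and let $X$ belong to the sparser class. A pattern close to $X$ must avoid the holes of $X$, and it must cover the points of $X$. For another sparse pattern, each requirement costs about $H_{00}$ on the logarithmic scale. For a dense pattern, the first costs $\gamma H_{00}$ and the second is negligible in comparison. The dense pattern therefore has the advantage when $\gamma<2$.

Uncovered points come in clumps, which lowers the cost of covering. On the line, this halves the cost and gives the threshold $3/2$. For $d\ge2$ the relative saving is of order $v^{1-d}$, and it decides the critical case.

**Remark 2.** Let $d\ge2$, let $X,Z$ be independent with law $P_0$, and choose $r$ so that $H_{00}\to u\in(0,\infty)$. Proposition 1 gives $\mathbb P(d_H(X,Z)\le r)\to e^{-2u}$, and (5) below gives the limit $e^{-u}$ for the one-sided distance. This is the Poisson version, on convex windows, of the relation anticipated in the introduction of Higgs, Penrose and Yang (2024).

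## 5. Extension to the corrected distances

A cardinality term does not remove the exponential obstruction when the expected counts agree.

**Theorem 5.** *Suppose that class $i$ is attracted to class $a$ and that $\mu_i(S)=\mu_a(S)$. There are $c,C,N_0$ such that (1) holds for every corrected distance, all $N\ge N_0$, all $n$ and all $R\ge N^C$.*

## 6. Examples

### 6.1. Equal expected counts

On $S=[0,1]^2$ take $p_0=p_1=1/2$, $0<\beta<1$, and
$$\lambda_0(s,t)=\beta+36(1-\beta)\,s(1-s)\,t(1-t),\qquad\lambda_1\equiv1 .$$
Both classes have $N$ points on average. Here $\Sigma=\partial S$, where $\lambda_1/\lambda_0=1/\beta$.

If $\beta<1/2$, Theorems 1 and 2 show that a bounded sample gives any prescribed accuracy for large $N$. If $\beta>1/2$, Theorems 2 and 5 show that $L_{n,k}\to1/2$ throughout $N^C\le n/k\le e^{cN}$, for $d_H$ and for every corrected distance.

### 6.2. Several classes

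Let $\lambda_j=\gamma^j\lambda_0$ for $0\le j\le M$, with $1<\gamma<\kappa_d$. For $j>i$ we have $q_j/q_i\to0$ uniformly. Hence $J_{ij}/H_{ii}$ tends to $\gamma^{j-i}$ if $j>i$, equals $\kappa_d$ if $j=i$, and tends to infinity if $j<i$.

Every class $i<M$ is thus attracted to class $i+1$, and class $M$ is attracted to itself. If $n/k\to\infty$ and $n/k\le e^{cN}$, the rule shifts every label below $M$ up by one with probability tending to one, and $L_{n,k}\to1-p_M$.

## 7. Conclusions

The consistency of the Hausdorff $k$-NN rule cannot be strengthened to a general guarantee with a sample size subexponential in the number of points, even for two constant intensities on a square. An exponential sample always suffices in our model.

We have not determined the behavior for $e^{cN}<n/k<e^{CN}$, the critical case on the line, or the behavior of corrected distances for $n/k<N^C$. The lower bounds concern $d_H$ and its corrections, and not arbitrary distances.

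## Appendix

Write $V(x)=S\setminus\bigcup_{\xi\in x}B(\xi,r)$ for the set left uncovered by $x$.

**Proof of Lemma 1.** We may assume that $p_ae^\tau\ge2$, and that some $k$ lies in the stated range, so that $ne^{-s}\ge1$. The number of training patterns of class $a$ in $B$ is binomial with mean at least $p_ae^\tau ne^{-s}$. By Chebyshev's inequality it is at least $ne^{-s}$, except with probability at most $4e^{-\tau}/p_a$. By Markov's inequality, fewer than $ne^{-s'}/2$ patterns of the other classes lie in $B$, except with probability at most $2e^{-\tau}$.

On both events, for every $k$ in the range, the $k$ nearest patterns lie in $B$ and more than half of them have label $a$. ∎

We next need a geometric estimate. Higgs, Penrose and Yang (2024) use a similar one to show that the uncovered volume is concentrated.

**Lemma 2.** *For small $r$ and $\xi,\zeta\in S$ with $|\xi-\zeta|\le2r$,*
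$$|B(\xi,r)|\ge cr^d,\qquad|B(\xi,r)\triangle B(\zeta,r)|\ge cr^{d-1}|\xi-\zeta| .$$
*Consequently*
$$e^{-Cv}\le q_j\le e^{-cv},\qquad cNe^{-Cv}\le H_{ij}\le J_{ij}\le CNe^{-cv},\tag{2}$$
*and, if $Z$ has law $P_j$,*
$$N^2\iint_{|\xi-\zeta|\le2r}\mathbb P(\xi,\zeta\in V(Z))\,d\xi\,d\zeta\le Cv^{1-d}N\int_Sq_j .\tag{3}$$

**Proof.** Since $S$ is convex, bounded and contains a ball, every $\xi\in S$ is the apex of a truncated circular cone in $S$, whose aperture and height do not depend on $\xi$. This gives the first inequality and (2).

Let $K$ be the corresponding infinite cone at the origin, and let $\mathbb B$ be the unit ball. After scaling and rotating, the second inequality reduces to
$$\phi(z):=|K\cap(\mathbb B\triangle(\mathbb B+z))|\ge c|z|,\qquad|z|\le2 .$$
The function $\phi$ is continuous, and it is positive for $z\ne0$. In polar coordinates, $\phi(z)=\int_{K\cap\partial\mathbb B}|\langle u,z\rangle|\,du+O(|z|^2)$ as $z\to0$, and the integral is a norm in $z$. The bound follows.

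Finally,
$$\mathbb P(\xi,\zeta\in V(Z))=\sqrt{q_j(\xi)q_j(\zeta)}\;e^{-N\mu_j(B(\xi,r)\triangle B(\zeta,r))/2}\le\frac{q_j(\xi)+q_j(\zeta)}2\,e^{-cv|\xi-\zeta|/r}.$$
Since $N\int_{\mathbb R^d}e^{-cv|z|/r}dz=Cv^{1-d}$, we obtain (3). ∎

**Proof of Proposition 1.** Let $Z$ have law $P_j$ and be independent of $X$. For $\xi\in S$ and a fixed pattern $x$, put
$$A_\xi=\{\xi\in V(Z)\},\qquad\Gamma_x=\bigcap_{\xi\in x}A_\xi^c,\qquad G(x)=-\log\mathbb P(\Gamma_x).$$
We have $d_H(x,Z)\le r$ exactly when $Z$ avoids $V(x)$ and $\Gamma_x$ occurs. These two events depend on disjoint regions, so
$$\Lambda_j=W+G(X),\qquad W=N\mu_j(V(X)).\tag{4}$$

*Step 1: variances.* The events $\{\xi\in V(X)\}$ and $\{\zeta\in V(X)\}$ are independent when $|\xi-\zeta|>2r$. By (3),
$$\mathbb EW=H_{ij},\qquad\operatorname{Var}W\le Cv^{1-d}H_{ij}.\tag{5}$$
Next,
$$\Delta_\xi G(x)=-\log\big(1-q_j(\xi)Q(\xi,x)\big),\qquad Q(\xi,x)=\frac{\mathbb P(\Gamma_x\mid A_\xi)}{\mathbb P(\Gamma_x)} .$$
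Conditioning on $A_\xi$ deletes the points of $Z$ in $B(\xi,r)$, so $Q\le1$. For large $v$ we have $q_j\le1/2$, and therefore
$$0\le\Delta_\xi G\le2q_j(\xi),\qquad|\Delta_\xi G-q_j(\xi)Q|\le q_j(\xi)^2 .\tag{6}$$
In particular $G(x)\le\#x$. Poincaré's inequality gives $\operatorname{Var}G(X)\le4N\int\lambda_iq_j^2\le4e^{-cv}H_{ji}$. Since $H_{ij}+H_{ji}\le CJ_{ij}$, part (a) follows.

*Step 2: localization.* We separate near and far constraints, as in the proof of Janson's inequality by Boppana and Spencer (1989). Put
$$x'=x\cap B(\xi,2r),\qquad x''=x\cap B(\xi,4r),\qquad Q'=\mathbb P(\Gamma_{x'}\mid A_\xi).$$
Given $A_\xi$, the process $Z$ is still Poisson, and $\Gamma_{x\setminus x'}$ is independent of $A_\xi$. Harris's inequality gives $\mathbb P(\Gamma_x\mid A_\xi)\ge Q'\,\mathbb P(\Gamma_{x\setminus x'})$, so $Q\ge Q'$.

The event $\Gamma_{x\setminus x''}$ is independent of $Z\cap B(\xi,3r)$. Using Harris's inequality again,
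$$\mathbb P(\Gamma_x\mid A_\xi)\le Q'\,\mathbb P(\Gamma_{x\setminus x''})\le Q'\,\mathbb P(\Gamma_x)/\mathbb P(\Gamma_{x''}).$$
Thus $Q\,\mathbb P(\Gamma_{x''})\le Q'$. As $Q\le1$, we get
$$0\le Q-Q'\le1-\mathbb P(\Gamma_{x''})\le e^{-cv}\,\#x''.\tag{7}$$

Give the points of $X$ independent uniform birth times in $[0,1]$, and let $X_t$ consist of those born before $t$. Telescoping and Mecke's formula give
$$\mathbb EG(X)=N\int_0^1\!\!\int_S\lambda_i(\xi)\,\mathbb E\Delta_\xi G(X_t)\,d\xi\,dt .$$
By (6) and (7),
$$\mathbb EG(X)=N\int_0^1\!\!\int_S\lambda_iq_ju_t\,d\xi\,dt+O(ve^{-cv}H_{ji}),\tag{8}$$
where
$$u_t(\xi)=\mathbb EQ'(\xi,X_t)=\mathbb E\big[e^{-tN\mu_i(V(Z)\cap B(\xi,2r))}\mid A_\xi\big].$$

*Step 3: the case $d\ge2$.* The inequality $1-e^{-s}\le s$ and (3) give
$$N\int\lambda_iq_j(1-u_t)\le Cv^{1-d}H_{ji}.$$
For the reverse bound, note that $1-u_t(\xi)$ is the probability, given $A_\xi$, that $X_t$ has a point in $V(Z)\cap B(\xi,2r)$. With probability at least $ctv^{1-d}$, the process $X_t$ has a point in $B(\xi,r/v)$. Every $\zeta$ in that ball satisfies
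$$\mathbb P(A_\zeta\mid A_\xi)=e^{-N\mu_j(B(\zeta,r)\setminus B(\xi,r))}\ge e^{-CNr^{d-1}r/v}=e^{-C}.$$
Hence $1-u_t\ge ctv^{1-d}$. Together with (4), (5) and (8), these bounds prove (b).

*Step 4: the case $d=1$.* The points within $2r$ of $\partial S$ contribute $O(ve^{-cv})=o(1)$ to $N\int\lambda_iq_j$. For any other $\xi$, condition on $A_\xi$. Let $\xi+r+s_+$ and $\xi-r-s_-$ be the nearest points of $Z$ on the two sides, with $s_\pm=\infty$ if there is none. Except with probability $2e^{-cv}$ we have $s_\pm\le r$, and then
$$V(Z)\cap B(\xi,2r)=(\xi-s_-,\xi+s_+).$$
The variables $Ns_\pm$ are independent. By uniform continuity of $\lambda_j$, their laws approach the exponential law with rate $\lambda_j(\xi)$, uniformly in $\xi$. Therefore
$$u_t=\Big(\frac{\lambda_j}{\lambda_j+t\lambda_i}\Big)^2+o(1)$$
uniformly in $\xi$ and $t$. The main term integrates over $t\in[0,1]$ to $\theta_{ij}$, which proves (c).

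All the estimates depend on the intensities only through their upper and lower bounds and their moduli of continuity. This gives the stated uniformity. ∎

**Proof of Theorem 1.** Let $X$ have law $P_i$. Choose $\varepsilon\in(0,1/10)$ such that $J_{ij}\ge(1+6\varepsilon)J_{ia}$ for $j\ne a$, small $r$ and large $v$. Fix a large $v_0$.

By (2) and continuity in $r$, there is $c_1>0$ such that every $T\in[1,c_1N]$ equals $J_{ia}$ for some $r$ with $v_0\le v\le C\log N$. These radii tend to zero uniformly. If $v_0$ and $N$ are large enough, Proposition 1 and Chebyshev's inequality show that $B=B_H(X,r)$ satisfies
$$P_a(B)\ge e^{-(1+\varepsilon)T},\qquad P_j(B)\le e^{-(1+4\varepsilon)T}\quad(j\ne a),\tag{9}$$
except with probability $C/T$. Apply Lemma 1 conditionally on $X$, with $\tau=\varepsilon T$. Except with probability $C/T$, we obtain $g_{n,k}(X)=a$ for all $k$ such that
$$(1+2\varepsilon)T\le\log(n/k)\le(1+3\varepsilon)T .$$
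Now take
$$T_l=\frac{\log R}{1+2\varepsilon}\Big(\frac{1+3\varepsilon}{1+2\varepsilon}\Big)^l,\qquad l\ge0 .$$
We may assume $T_0\ge1$, since otherwise (1) is trivial for large $C$. The intervals with $T_l\le c_1N$ cover $[\log R,c_1N]$, and $\sum_lC/T_l\le C'/\log R$. ∎

**Proof of Theorem 2.** Choose a relatively open neighborhood $O$ of $\Sigma$ on which the assumed inequalities hold with a fixed margin. In both cases, $q_1\le e^{-cv}q_0$ on $O$ for small $r$.

Put $m=\min\lambda_0$ and $\omega=|\mathbb B|$. The compact set $S\setminus O$ lies in the interior of $S$, and both intensities are at least $m+3\eta$ on it, for some $\eta>0$. For small $r$, it follows that $q_0,q_1\le e^{-\omega v(m+2\eta)}$ on $S\setminus O$. On the other hand, integrating near a minimizer of $\lambda_0$ gives $\int_Sq_0\ge ce^{-\omega v(m+\eta)}$. Hence
$$\int_{S\setminus O}q_0+\int_Sq_1=o\Big(\int_Sq_0\Big).$$
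Therefore $J_{11}=o(H_{00})$ and $J_{10}\ge cH_{00}$, so class 1 is attracted to itself. Also,
$$\frac{J_{01}}{J_{00}}=\frac{\int_O\lambda_1q_0}{\kappa_d\int_O\lambda_0q_0}+o(1).$$
This ratio has lower limit above 1 in case (a), and upper limit below 1 in case (b). The statements about $L_{n,k}$ follow from Theorem 1 with $R=n/k$. ∎

**Proof of Theorem 3.** Let $D$ be a corrected distance, possibly $d_H$. Let $X$ have law $P_i$, and put $F_j(r)=P_j\{y:D(X,y)\le r\}$. We consider $0<r\le r_1=(v_1/N)^{1/d}$, where the small constant $v_1$ is chosen below.

For $\xi\in X$, let $s_\xi$ be half the distance to the nearest other point of $X$. The balls $B(\xi,r\wedge s_\xi)$ have disjoint interiors. A pattern with exactly one point in each of them, and no other points, is within $D$-distance $r$ of $X$. Conversely, a pattern within that distance avoids $V(X)$ and meets every $B(\xi,r)$. Thus
$$F_i(r)\ge e^{-N\mu_i(S)}\prod_{\xi\in X}N\mu_i(B(\xi,r\wedge s_\xi)),$$
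$$F_j(r)\le e^{-N\mu_j(S)+Cv_1\#X}\prod_{\xi:\,s_\xi>r}N\mu_j(B(\xi,r)).$$
Define
$$\ell_j=\sum_{\xi\in X}\log\frac{\lambda_i(\xi)}{\lambda_j(\xi)}-N\mu_i(S)+N\mu_j(S),\qquad\Xi=\sum_{\xi\ne\zeta\in X}f(\xi-\zeta),$$
where $f(z)=(1+|\log(N|z/2|^d)|)\,\mathbb I_{\{|z|\le2r_1\}}$. We use uniform continuity for the points with $s_\xi>r$, and Lemma 2 for the others. Simultaneously for all $r\le r_1$, this gives
$$\log\frac{F_i(r)}{F_j(r)}\ge\ell_j-(Cv_1+o(1))\#X-C\Xi .$$
Similarly,
$$-\log F_i(r_1)\le N\mu_i(S)+C(1+|\log v_1|)\#X+C\Xi .$$

Mecke's formula gives $\mathbb E\Xi\le CNv_1(1+|\log v_1|)$ and
$$\operatorname{Var}\Xi\le CN^3\Big(\int f\Big)^2+CN^2\int f^2=O(N).$$
The variances of $\#X$ and $\ell_j$ are also $O(N)$. For $j\ne i$,
$$\mathbb E\ell_j/N=\int\big(\lambda_i\log(\lambda_i/\lambda_j)-\lambda_i+\lambda_j\big)>0 .$$
We can therefore fix $v_1$ small, and then $b,C_1>0$, so that with probability $1-O(1/N)$ we have $X\ne\emptyset$ and
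$$F_i(r_1)\ge e^{-C_1N},\qquad F_j(r)\le e^{-2bN}F_i(r)\quad(j\ne i,\ 0<r\le r_1).$$
Since spheres are Lebesgue null, $F_i$ is continuous on $[0,r_1]$, and $F_i(0)=0$. If $n/k\ge e^{(C_1+b)N}$, some $r\le r_1$ thus satisfies $F_i(r)=e^{bN}k/n$. Apply Lemma 1 conditionally on $X$, with $s=s'=\log(n/k)$ and $\tau=bN$. ∎

**Proof of Theorem 4.** For $\gamma>2$, apply Theorems 1 and 2 with a large fixed $R$. Now let $\gamma\le2$. Theorem 3 gives $\log n^*=O(N)$.

Write $H=H(r)=H_{00}$ and $h=v^{1-d}H$. We have $H_{01}=\gamma H$ and $H_{10},H_{11}\le Ce^{-cv}H$. In particular, class 1 is attracted to itself. For $X$ with law $P_0$, Proposition 1 gives a constant $c_2>0$ such that
$$2H-Ch\le\mathbb E\Lambda_0\le2H-c_2h,\qquad\gamma H\le\mathbb E\Lambda_1\le\gamma H+Ch,\qquad\operatorname{Var}\Lambda_j\le Ch .\tag{10}$$

*Small samples.* Condition on $Y=0$ and put $U_l=H(d_H(X,X_l))$. The function $H$ is non-increasing, and strictly decreasing for $r<\operatorname{diam}S/2$. Nearer patterns thus correspond to larger values of $U_l$.

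Let $u=u_N$ be bounded away from zero and $o((\log N)^{d-1})$. By (2), the radius with $H(r)=u$ has $v=\Theta(\log N)$, so $h\to0$. With $b_0=2$ and $b_1=\gamma$, (10) gives
$$\mathbb P(U_l\ge u\mid X,\,Y_l=j)=\exp(-b_ju+o_{\mathbb P}(1)).\tag{11}$$
The pairs $(U_l,Y_l)$ are independent and identically distributed given $X$. We draw two consequences.

(i) Let $n$ be fixed. By (11), the pairs converge jointly in law to independent pairs in which $U_l$ is exponential with rate $b_{Y_l}$. If $\gamma=2$, the limiting vote is 1 with probability $1/2$, because $k$ is odd. The case $\gamma<2$ is obtained by multiplying the class 1 variables by $2/\gamma$, which can only add votes for class 1. Hence $\liminf L_{n,k}\ge1/4$.

(ii) Let $\gamma=2$, $n\to\infty$ and $\log n=o((\log N)^{d-1})$. By (11), for every real $s$ and $j=0,1$,
$$n\,\mathbb P\big(U_l\ge\tfrac12\log n+s,\ Y_l=j\mid X\big)\to\tfrac12e^{-2s}\quad\text{in probability}.$$
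The points $(U_l-\frac12\log n,Y_l)$ therefore converge in law to a Poisson process with intensity $2e^{-2s}ds$ and independent fair labels. The labels of the $k$ largest points are asymptotically independent and fair, so again $\liminf L_{n,k}\ge1/4$.

*Lower bounds.* Suppose that, along a subsequence, $\log n^*$ is of smaller order than claimed. Passing to a further subsequence, $n^*$ is either constant or tends to infinity. The first case contradicts (i). The second contradicts (ii) if $\gamma=2$, and Theorem 2(b) if $\gamma<2$.

*Upper bound for $\gamma=2$.* Choose $r$ with $H=A(\log N)^{d-1}$, where $A$ is a large constant. For large $N$, (2) gives $c\log N\le v\le C\log N$ with constants independent of $A$. Thus $h\ge cA$. Choose $n$ so that $\log(n/k)$ is within 1 of $2H-c_2h/2$. By (10), except with probability $C/A$,
$$\Lambda_0\le2H-3c_2h/4,\qquad\Lambda_1\ge2H-c_2h/4 .$$
Lemma 1, with $s=s'=\log(n/k)$ and $\tau=c_2h/4-1$, bounds the error on class 0 by $C/A$. The error on class 1 tends to zero by Theorem 1. For $A$ large enough, $L_{n,k}\le\alpha$ for all large $N$. ∎

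**Proof of Theorem 5.** We keep the notation of the proof of Theorem 1, and may increase $v_0$ and decrease $c_1$. It suffices to prove that (9) holds for $B=\{y:D(X,y)\le r\}$, except with probability $C/T$, whenever $C\log N\le T\le c_1N$. Since
$$B_H(X,r)\cap\{y:\#y=\#X\}\subset B\subset B_H(X,r),$$
only the lower bound on $P_a(B)$ needs proof.

Put
$$\ell=\mu_i(S)=\mu_a(S),\quad m=\#X,\quad W=N\mu_a(V(X)),\quad b=N\ell-W,\quad\sigma=v^{-2},\quad\eta=\varepsilon/10 .$$
Let $\pi(l)$ be the probability, given $X$, that $l$ independent points drawn from the normalized restriction of $\mu_a$ to $S\setminus V(X)$ meet all the balls $B(\xi,r)$, $\xi\in X$. It is non-decreasing in $l$, and
$$P_a(B)\ge e^{-W}\,\frac{e^{-b}b^m}{m!}\,\pi(m).\tag{12}$$

Let $G'$ be the term $G(X)$ of (4) for the intensity $(1-\sigma)N\lambda_a$. This change of intensity multiplies $q_a$ by at most $e^{C/v}$, and hence multiplies $J_{ia}$ by at most $e^{C/v}$. Apply Proposition 1 to $(1-\sigma)W+G'$, and Chebyshev's inequality to this variable and to $m$. Except with probability $C/T$,
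$$W+G'\le(1+\eta)T,\qquad(m-N\ell)^2\le\eta N\ell T .$$
On this event, for small $c_1$, we have $b\ge N\ell/2$, $1\le m\le2N\ell$ and $(m-b)^2/b\le5\eta T$. The inequalities $m!\le e\sqrt m\,(m/e)^m$ and $\log z\le z-1$ then give
$$\frac{e^{-b}b^m}{m!}\ge\frac{e^{-(m-b)^2/b}}{e\sqrt m}\ge\frac c{\sqrt N}\,e^{-5\eta T}.$$

It remains to bound $\pi(m)$. By (2), $T/(\sigma^2b)\le Cv^4e^{-cv}$, which is as small as we wish when $v_0$ is large. In particular $m\ge(1-\sigma/2)b$. Given $X$, let $\Pi$ be Poisson with mean $(1-\sigma)b$. Chernoff's bound gives
$$\mathbb P(\Pi>m\mid X)\le e^{-c\sigma^2b}\le e^{-3T}\le e^{-G'}/2 .$$
Since $e^{-G'}=\mathbb E(\pi(\Pi)\mid X)\le\pi(m)+\mathbb P(\Pi>m\mid X)$, we get $\pi(m)\ge e^{-G'}/2$. By (12),
$$P_a(B)\ge cN^{-1/2}e^{-(1+6\eta)T}\ge e^{-(1+\varepsilon)T}$$
once $T\ge C\log N$. None of the constants depends on $w$. ∎
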